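\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Te}{T_{\mathbf{e}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Block designs and spurious minima]{Block Designs \& Spurious Minima
for Symmetric Tensor Decomposition}
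\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the least-squares problem of writing an orthonormal third-order
tensor on $\RR^d$ as a sum of $k$ symmetric rank-one terms. We ask which
critical points represent a tensor having the full permutation symmetry of
the target, when no symmetry is assumed of the weights. Apart from exact
decompositions and one degenerate case, they are exactly those obtained from
weighted $3$-designs. Whether such a point is a minimum depends on the
geometry of the design. The Witt design on $22$ points and the classical
inversive planes of large even order give spurious minima with positive
definite Hessian, for both the Frobenius and the cubic-Gaussian norm, while
planes of odd order give saddles. At the minima given by inversive planes the
loss is of order $1/d$, yet every term is asymptotically orthogonal to every
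component of the target. For $k=d$ we deduce that nondegenerate spurious
minima of the Frobenius loss exist for all $d\ge77$, and occur asymptotically
at every level of the normalized loss.
\end{abstract}

\maketitle

\section{Introduction}
Let $M(k,d)$ be the space of real $k\times d$ matrices. A weight matrix $W$
with rows $\bw_i$ represents the tensor $T_W=\sum_i\bw_i^{\otimes3}$, and a
decomposition of an orthonormal target may be sought by minimizing
\begin{equation}\label{eq:loss}
\cL(W)=\|T_W-\Te\|^2,\qquad \Te=\sum_{a=1}^d\be_a^{\otimes3}.
\end{equation}
Arjevani and Vinograd \cite{AV} analyzed critical points of \eqref{eq:loss}
whose \emph{weight matrix} is fixed by a large subgroup of $S_k\times S_d$.
The loss, however, sees only the \emph{tensor} $T_W$, which can be far more
symmetric than $W$. This article answers the following question:
\emph{which critical points have an $S_d$-invariant tensor, and can one of
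them be a spurious minimum?}

\section{Main results}\label{sec:main}
We state the results and then compare them with earlier work. The proofs are
in the appendix.

For $\gamma\ge0$ put
\[
\ip{S,S'}_\gamma=\ip{S,S'}_F+\gamma\ip{\tr S,\tr S'},\qquad
(\tr S)_a=\sum_bS_{abb},
\]
and let $\cL_\gamma$ be the loss \eqref{eq:loss} in this norm. The two losses
of \cite{AV} are the Frobenius loss $\cL_F=\cL_0$ and the cubic-Gaussian loss
\[
\cL_\cN(W)=\mathbb{E}_{\bx\sim\cN(0,I_d)}
\ip{T_W-\Te,\bx^{\otimes3}}_F^2=6\cL_{3/2}(W).
\]
A local minimum is \emph{spurious} if it is not global, and
\emph{nondegenerate} if its Hessian is positive definite. A nondegenerate
minimum attracts an open set under gradient flow and survives small changes of
the target. In outline:
\begin{itemize}[leftmargin=*]
\item Critical points with an invariant tensor are classified by weighted
$3$-designs, together with the critical points of a polynomial in two
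variables.
\item Suitable designs give nondegenerate spurious minima for every
$\gamma\ge0$. Their loss can be arbitrarily small although they recover no
component of the target.
\item These minima generate nondegenerate spurious minima in the setting $k=d$
of \cite{AV}, including ones whose loss grows linearly with $d$.
\end{itemize}

\subsection{Critical points with an invariant tensor}
Let $1\le s<d/2$. Write $\one$ for the all-ones vector and $\one_B$ for the
indicator of $B\subseteq[d]$. A list of $s$-sets $B_i$ (\emph{blocks}) with
real weights $m_i$ is a \emph{weighted $3$-design} if, for $j=1,2,3$, the
blocks containing a $j$-set have the same total weight for all $j$-sets.
Equivalently, $\sum_im_i\one_{B_i}^{\otimes3}$ is $S_d$-invariant. A
\emph{$3$-design} is the case of distinct blocks of weight one. Define
\begin{equation}\label{eq:rows}
\bv_B(\tau)=\one_B-\frac{s(d-2)-\tau(d-2s)}{d(d-2)}\,\one,
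\end{equation}
and the constants
\[
D=\frac{(d-1)(d-2)}{d},\quad M_3=\frac{s(d-s)(d-2s)}{d^2},\quad
\sigma=\frac{(d-1)(d-2s)^2}{s(d-s)(d-2)^2}.
\]
The \emph{reduced loss} $\varphi(\mu,\tau)$ is the polynomial given by
\begin{equation}\label{eq:reduced}
d\cdot\varphi=(d-1)(d-2)(\mu-1)^2+3(d-1)(\nu-1)^2+(\omega-1)^2+\gamma E^2,
\end{equation}
where $\nu=\mu\tau$, $\omega=\sigma\mu\tau^3$ and $E=(d-1)(\nu-1)+\omega-1$.

\begin{theorem}\label{thm:class}
Let $d\ge3$, $\gamma\ge0$ and $W\in M(k,d)$. Suppose that $T_W\ne\Te$ and
that the cubic form $T_W$ does not vanish identically on $\one^\perp$; both
hold if $0<\cL_\gamma(W)<D$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $W$ is a critical point of $\cL_\gamma$ and $T_W$ is $S_d$-invariant.
\item For some $1\le s<d/2$ and $\tau\ne0$ the rows are
$\bw_i=c_i\bv_{B_i}(\tau)$, where $(B_i,c_i^3)$ is a weighted $3$-design with
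block size $s$, and $(\mu,\tau)$ is a critical point of $\varphi$ for
$\mu=(M_3/D)\sum_ic_i^3$.
\end{enumerate}
In this case $T_W$ depends only on $d,s,\mu,\tau$, and
$\cL_\gamma(W)=\varphi(\mu,\tau)$.
\end{theorem}

The design of singletons has $\sigma=1$ and leads to the $\Delta S_d$-families
of \cite{AV}; the point $\mu=\tau=1$ is then the identity matrix. For larger
blocks the reduced loss narrowly misses zero.

\begin{prop}\label{prop:low}
For $2\le s<d/2$ and $\gamma\ge0$ the reduced loss attains its minimum.
Uniformly in $s$ and $\gamma$,
\[
0<\min\varphi\le\frac{(1-\sigma)^2}{d}\cdot\frac{d+2}{d-1},\qquad
\min\varphi=\frac{(1-\sigma)^2}{d}+O(d^{-2}).
\]
\end{prop}

\begin{definition}
Take a $3$-design with $k$ blocks of size $3\le s<d/2$, and a minimizer
$(\mu,\tau)$ of $\varphi$. The matrix with rows $c\,\bv_B(\tau)$, where
$c^3=\mu D/(kM_3)$, is a \emph{design point}. It is a critical point of
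$\cL_\gamma$ with loss $\min\varphi$.
\end{definition}

\subsection{Minima and saddles}
Designs with the same $d$ and $s$ give the same tensor and the same loss, but
not the same Hessian. We consider the Witt design, with $(d,k,s)=(22,77,6)$,
and the classical inversive plane $\cM_q$ over $\mathbb{F}_q$, with
$(d,k,s)=(q^2+1,\,q^3+q,\,q+1)$. Both are recalled in Section~\ref{sec:pre}.

\begin{theorem}\label{thm:main}
The following hold for every $\gamma\ge0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item A design point of the Witt design is a nondegenerate spurious minimum of
$\cL_\gamma$ on $M(77,22)$.
\item There is an absolute constant $m_0$ such that, for $q=2^m$ with
$m\ge m_0$, a design point $W$ of $\cM_q$ is a nondegenerate spurious minimum
of $\cL_\gamma$. Here $k=d\sqrt{d-1}$ and
\[
\cL_\gamma(W)=\frac1d-\frac{2}{d^{3/2}}+O(d^{-2}),\qquad
\max_{i,a}\frac{|\ip{\bw_i,\be_a}|}{\|\bw_i\|}=O(d^{-1/4}).
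\]
\item The Hessian has a negative eigenvalue at the design points of $\cM_q$
for every odd $q$, and at those of the complete design, consisting of all
$s$-sets, for every $3\le s<d/2$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\begin{tabular}{|l||c|c|c|c|}\hline
Design&$k$&Isotropy&$\cL_F$&Type\\\hline\hline
Complete&$\binom ds$&$S_d$&$\sim(1-\sigma)^2/d$&saddle\\\hline
$\cM_q$, $q$ odd&$qd$&$\mathrm{P\Gamma L}_2(q^2)$&$\sim1/d$&saddle\\\hline
$\cM_q$, $q$ even and large&$qd$&$\mathrm{P\Gamma L}_2(q^2)$&$\sim1/d$&minimum\\\hline
Witt&$77$&$M_{22}{:}2$&$<0.041$&minimum\\\hline
\end{tabular}
\medskip
\caption{Design points. The isotropy group of the weight matrix is isomorphic
to the automorphism group of the design. The tensor is $S_d$-invariant in all
four cases.}
\end{table}

Omitting a single component of the target costs $1$ in Frobenius loss, and
this is the least positive critical value exhibited in \cite{AV}. By
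Theorem~\ref{thm:main}(b), no positive threshold independent of $k$ and $d$
certifies that a local minimum is global, or even that one of its rows is
correlated with a component. Parts (b) and (c) also show that one tensor can
be a saddle when written with $S_d$-symmetric weights and a minimum when
written with fewer, less symmetric ones.

\subsection{Exact and over-parametrization}
The minima above can be combined with each other, with identity blocks and
with zero columns. Let $\ell\in(0,0.041)$ be the Frobenius loss of the Witt
point.

\begin{cor}\label{cor:square}
Let $k=d$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For $1\le j\le d/77$, $\cL_F$ has a nondegenerate minimum with loss
$j(55+\ell)$.
\item There is $c_1>0$ such that, for $1\le j\le c_1d$, $\cL_\cN$ has a
nondegenerate spurious minimum with loss $6j(55+\ell)+O(j/d)$.
\item For every $x\in[0,1]$ there are nondegenerate spurious minima $W_d$ of
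$\cL_F$ with $\cL_F(W_d)/d\to x$ as $d\to\infty$.
\end{enumerate}
\end{cor}

For the families in \cite{AV} the index of the Hessian grows with the loss,
and the relation $\cL/d\approx\mathrm{Index}/d^2$ is proposed there.
Corollary~\ref{cor:square} shows that high loss need not produce a single
descent direction. No critical value of $\cL_F$ exceeds $d$, so (c) covers the
whole range.

\begin{cor}\label{cor:over}
\textup{(a)} There is $c_2>0$ such that $\cL_F$ has a nondegenerate spurious
minimum whenever $77\le d\le k\le c_2d^{3/2}$.

\textup{(b)} For $0<\varepsilon<1$ there is $m=O(\varepsilon^{-3/2})$ such
that, for $k=d+m$ and all large $d$, both $\cL_F$ and $\cL_\cN$ have a
nondegenerate spurious minimum with loss below $\varepsilon$.
\end{cor}

\subsection{Related work}
\subsubsection{Spurious minima}
Candidate spurious minima of \eqref{eq:loss} were found numerically in
\cite{ABF}, with Hessians checked to be approximately positive semidefinite.
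The non-global families in \cite{AV} have a negative Hessian eigenvalue or a
zero row, and a zero row makes the Hessian singular; see \cite{A} for the
higher-order analysis of such points. Wang, Wu, Lee, Ma and Ge \cite{WWL}
construct spurious minima of symmetric tensor decomposition for a target made
for the purpose, and point out that these minima are not strict. Bad minima
and valleys of polynomial networks, for suitably chosen targets or losses, are
studied in \cite{VBB,ABK}. A spurious minimum of a Tucker model with a
diagonal target, at a point with vanishing factor columns, appears in
\cite{FWB}. We know of no earlier proof that \eqref{eq:loss} has a strict
spurious minimum. For ReLU networks with an orthonormal target, spurious
minima were established in \cite{SS}, and \cite{AF} gives a family with loss
$O(1/d)$. In that family all rows but one are close to rows of the target.

\subsubsection{Symmetric cubics and designs}
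Describing critical points by a cubic that is singular at every row is the
classical idea behind Terracini's lemma; see \cite{ABK} for its use in
polynomial networks. Symmetric cubics with many nodes go back to Segre and
were used by Kalker \cite{K} and Goryunov \cite{G}. Waring decompositions of
symmetric cubics are studied in \cite{BMM}. Replacing a full permutation orbit
by a design with the same low-order moments is a known device in cubature
\cite{V}, and the reduction to two variables is a variant of symmetric
criticality \cite{P}. What is new here is the classification and the
determination of the Hessian's sign.

\subsection{Organization of the paper}
Section~\ref{sec:pre} collects facts on tensors and designs.
Section~\ref{sec:inv} derives the reduced loss. Section~\ref{sec:fam} gives
the Hessian at a design point and the tools used to bound it.

\section{Preliminaries}\label{sec:pre}
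We identify a symmetric tensor $P$ with the form
$P(\bx)=\ip{P,\bx^{\otimes3}}_F$, and likewise in lower degrees. Norms and
inner products without a subscript are Euclidean or Frobenius. The symbol
$\circ$ is the entrywise product and $J$ is an all-ones matrix. Two elementary
bounds are used repeatedly. First, symmetrization and restriction to a
subspace are orthogonal projections, so the norm of a form is at most that of
any tensor representing it. Second, the operator norm of a matrix is at most
the geometric mean of its largest absolute row sum and its largest absolute
column sum.

For a design, $N$ denotes the $k\times d$ matrix with rows $\one_B$. A
\emph{flag} is a pair $(B,a)$ with $a\in B$. Two blocks are \emph{tangent at}
$a$ if their intersection is $\{a\}$. The following facts are classical
\cite{BJL,D}.

\begin{fact}\label{fact:witt}
The Witt design has $22$ points and $77$ blocks of size $6$. Each point, pair
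and triple lies in $21$, $5$ and $1$ blocks, respectively, so
$N^\top N=16I+5J$. Distinct blocks meet in $0$ or $2$ points.
\end{fact}

\begin{fact}\label{fact:inv}
Let $Q$ be an elliptic quadratic form on $\mathbb{F}_q^4$, with nondegenerate
polar form $\beta$. It has $q^2+1$ projective zeros and vanishes on no
projective line. The sections $B_x$ of this zero set by the planes $x^\perp$,
for the $q^3+q$ projective points $x$ with $Q(x)\ne0$, are the blocks of
$\cM_q$. They have size $q+1$, and each point, pair and triple lies in
$q^2+q$, $q+1$ and $1$ blocks, respectively. The blocks through a point $a$,
with $a$ deleted, are the lines of an affine plane of order $q$, in which
being parallel means being tangent at $a$.
\end{fact}

In particular, for a flag $(B,a)$ of $\cM_q$, exactly $q-1$ blocks are tangent
to $B$ at $a$. For $b\notin B$, exactly $q+1$ blocks through $b$ are tangent
to $B$, one at each of its points.

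\section{Invariance properties}\label{sec:inv}
Put $\bn=\one/\sqrt d$ and write $\bx=\by+z\bn$ with $\by\perp\one$. The
$S_d$-invariant cubics have the Frobenius-orthogonal basis
\[
K_0=\sum_ay_a^3,\qquad K_1=3z\|\by\|^2,\qquad K_2=z^3.
\]
The squared norms are $D$, $3(d-1)$, $1$ and the traces are $0$, $(d-1)\bn$,
$\bn$. The target is $\Te=K_0+d^{-1/2}(K_1+K_2)$.

Let $\theta=s/d$, $M_2=s(1-\theta)$ and $\by_B=\one_B-\theta\one$. Then
\eqref{eq:rows} reads
\[
\bv_B=\by_B+\zeta\bn,\qquad \zeta=\frac{\tau(d-2s)}{(d-2)\sqrt d}.
\]
At $\bv_B$ the basis cubics take the values $M_3$, $3\zeta M_2$ and $\zeta^3$.
Averaging over $S_d$ is the orthogonal projection onto their span, so
\begin{equation}\label{eq:avg}
\frac1{d!}\sum_{g\in S_d}(g\bv_B)^{\otimes3}=\frac{M_3}{D}\,\Phi(\tau),
\qquad \Phi(\tau)=K_0+\frac{\tau K_1+\sigma\tau^3K_2}{\sqrt d}.
\end{equation}
Formula \eqref{eq:reduced} says that
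$\varphi(\mu,\tau)=\|\mu\Phi(\tau)-\Te\|_\gamma^2$.

The loss is small because
$\Phi(1)=\Te-(1-\sigma)d^{-2}\one^{\otimes3}$: every $3$-design decomposes the
target up to one short rank-one term. For the Witt design $\sigma=7/128$, and
\[
\sum_B\Bigl(\tfrac12\one_B-\tfrac18\one\Bigr)^{\otimes3}
=\Te-\tfrac1{512}\one^{\otimes3}.
\]
Hence $\ell\le22^3/512^2<0.041$.

\section{Families of critical points given by designs}\label{sec:fam}
\subsection{The Hessian}
Fix a design point $W$. The linear forms
\[
p=z/\zeta,\qquad X_a=y_a+\theta p
\]
satisfy $\sum_aX_a=sp$, and $X=(X_a)$ is a system of coordinates on $\RR^d$.
At $\bv_B$ we have $X=\one_B$ and $p=1$. For a matrix $U$ with rows $\bu_B$,
write
\[
u_{Ba}=X_a(\bu_B),\qquad \pi_B=p(\bu_B),\qquad
\bar u_B=\frac1s\sum_{a\in B}u_{Ba},
\]
and put
\begin{align*}
F&=\frac{d}{dt}\Big|_{t=0}\sum_B(\bv_B+t\bu_B)^{\otimes3},\\
\Omega&=\sum_B\Bigl(\sum_{a\in B}(u_{Ba}-\pi_B)^2
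-\sum_{a\notin B}u_{Ba}^2\Bigr).
\end{align*}

\begin{prop}\label{prop:hess}
At a design point,
\[
\frac{1}{2c^6}\frac{d^2}{dt^2}\Big|_{t=0}\cL_\gamma(W+tcU)
=\|F\|_\gamma^2-\delta\,\Omega,\qquad \delta=\frac{3(1-\mu)}{c^3}>0.
\]
\end{prop}

Entries outside the blocks thus enter the Hessian with a positive sign. We
therefore need no lower bound on the full Jacobian $U\mapsto F$. It is enough
to bound the entries inside the blocks by $F$ and by the entries outside.

\subsection{Test cubics}
For a cubic $P$ let $\partial_BP=dP(\bv_B)[\bu_B]$, so that
$\ip{F,P}=\sum_B\partial_BP$. Expanding
$P=P^{(3)}(\by)+pP^{(2)}(\by)+p^2P^{(1)}(\by)+p^3P^{(0)}$, we have
\begin{equation}\label{eq:norm}
\|P\|^2=\|P^{(3)}\|^2+\frac\Lambda3\|P^{(2)}\|^2
+\frac{\Lambda^2}3\|P^{(1)}\|^2+\Lambda^3|P^{(0)}|^2,\qquad
\Lambda=\zeta^{-2}.
\end{equation}
The required bounds come from pairing $F$ with cubics that are singular at
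most rows. Let $X_B=\sum_{a\in B}X_a$. For a point $a$, a symmetric matrix $f$
and a flag $(B,a)$, define
\begin{gather*}
Y_a=X_a\Bigl(sp^2-\sum_bX_b^2\Bigr),\qquad
Z_f=p\,X^\top fX-2\sum_aX_a^2(fX)_a,\\
P_{B,a}=X_a(X_B-2X_a)(X_B-2p).
\end{gather*}

\begin{lemma}\label{lem:test}
We have $\partial_BY_a=2s\,\one_B(a)(\pi_B-\bar u_B)$ and
\[
\partial_BZ_f=\pi_B\one_B^\top f\one_B-4\sum_{a\in B}u_{Ba}(f\one_B)_a.
\]
If distinct blocks share at most two points, then
\begin{equation}\label{eq:flag}
\begin{split}
\ip{F,P_{B,a}}={}&(s-2)\bigl[(s-4)u_{Ba}+2s\bar u_B-2\pi_B\bigr]
-\sum_{\substack{|B'\cap B|=1\\ a\notin B'}}u_{B'a}\\
&+\sum_{B'\cap B=\{a\}}\Bigl(u_{B'a}+2\pi_{B'}
-2\sum_{b\in B\setminus\{a\}}u_{B'b}\Bigr).
\end{split}
\end{equation}
\end{lemma}

Besides $B$, only blocks tangent to $B$ occur in \eqref{eq:flag}. The Witt
design has none, and in $\cM_q$ they form a fraction $O(1/q)$ of all blocks.

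\subsection{Direct sums and change of norm}
Call a nondegenerate minimum of $\cL_F$ \emph{regular} if the matrices
$\bw_i\bw_i^\top$ are linearly independent.

\begin{prop}\label{prop:sum}
\textup{(a)} A design point that is a nondegenerate minimum of $\cL_F$ is
regular, and so is an identity matrix.

\textup{(b)} A block-diagonal sum of regular minima, with any number of zero
columns appended, is a regular minimum. Its loss is the sum of the losses plus
the number of appended columns.

\textup{(c)} Fix a regular minimum $V$ and $\gamma>0$. If $j\ge1$ and $j/n$ is
small enough, then $\cL_\gamma$ has a nondegenerate minimum $W$ within
distance $O(\sqrt{j/n})$ of $V^{\oplus j}\oplus I_n$, and
$0\le\cL_\gamma(W)-j\cL_F(V)=O(j/n)$. The constants depend only on $V$ and
$\gamma$.
\end{prop}

\section{Concluding remarks}
Imposing symmetry on the tensor rather than on the weights keeps the critical
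point equations as small as in the $\Delta S_d$ case, but admits every
$3$-design as a solution. Some of these solutions are nondegenerate spurious
minima, at losses far below the cost of one missing component. Our results are
local, and we make no claim on how often a random initialization reaches these
minima. We have not optimized $m_0$, and we do not know the least $d$ for
which $\cL_F$ has a nondegenerate spurious minimum with $k=d$. We also do not
know whether the loss of a spurious minimum can be superpolynomially small in
$d$.

\appendix

\section{Generalities}
Given $W$, define the \emph{residual cubic}
\[
R(\bx)=\ip{\Te-T_W,\bx^{\otimes3}}_\gamma
=(\Te-T_W)(\bx)+\gamma\ip{\tr(\Te-T_W),\bx}\|\bx\|^2.
\]
It is zero only if $T_W=\Te$. Differentiating along $W+tU$ at $t=0$ gives
\begin{equation}\label{eq:deriv}
\cL_\gamma'=-2\sum_idR(\bw_i)[\bu_i],\qquad
\cL_\gamma''=2\|T_W'\|_\gamma^2-2\sum_id^2R(\bw_i)[\bu_i,\bu_i].
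\end{equation}
So $W$ is critical if and only if $\nabla R(\bw_i)=0$ for all $i$. Taking
$U=W$ shows that $\ip{\Te-T_W,T_W}_\gamma=0$ at a critical point. In
particular, critical values of $\cL_F$ are at most $\|\Te\|^2=d$.

With $G=WW^\top$ we also have $\cL_F=\sum G_{ij}^3-2\sum W_{ia}^3+d$. Setting
$\dot G=UW^\top+WU^\top$ and $\ddot G=2UU^\top$, we obtain
\begin{equation}\label{eq:frob}
\begin{split}
\nabla\cL_F&=6\bigl((G\circ G)W-W\circ W\bigr),\\
\cL_F''&=6\sum G_{ij}\dot G_{ij}^2+6\tr\bigl(U^\top(G\circ G)U\bigr)
-12\sum W_{ia}U_{ia}^2,\\
\cL_F'''&=6\sum\dot G_{ij}^3+18\sum G_{ij}\dot G_{ij}\ddot G_{ij}
-12\sum U_{ia}^3.
\end{split}
\end{equation}
For $\|U\|=1$ the last expression is bounded in terms of
$\|W\|_{\mathrm{op}}$ alone. By polarization, the Hessian of $\cL_F$ is
Lipschitz on an operator-norm ball, with a constant independent of $k$ and
$d$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:class}}
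If $T_W$ vanishes on $\one^\perp$, then $\cL_\gamma(W)\ge\|K_0\|^2=D$. This
justifies the remark in the statement.

Assume (a). Then $R=\sum_j\alpha_jK_j\ne0$, and each row $\by+z\bn$ satisfies
\begin{equation}\label{eq:sing}
\alpha_0\nabla K_0(\by)+6\alpha_1z\by=0,\qquad
\alpha_1\|\by\|^2+\alpha_2z^2=0,
\end{equation}
where $\nabla K_0(\by)=3(y_a^2-\|\by\|^2/d)_a$. By hypothesis
$\sum_iK_0(\bw_i)=\ip{T_W,K_0}\ne0$, so some row $\bw^*$ has
$\nabla K_0(\by)\neq0$.

Suppose that $\alpha_1=0$. Then $\bw^*$ forces $\alpha_0=0$, so
$\alpha_2\ne0$ and all rows have $z=0$. Thus $T_W$ is a multiple of $K_0$, and
the formula for $R$ gives $\alpha_1=d^{-1/2}+\gamma\sqrt d/3$, a
contradiction. Hence $\alpha_1\ne0$. Now \eqref{eq:sing} at $\bw^*$ gives
first $\alpha_2z\ne0$ and then $\alpha_0\ne0$.

It follows that every nonzero row has $\by\ne0$ and $z\ne0$, and that
$\nabla K_0(\by)$ is a nonzero multiple of $\by$. The entries of $\by$ are
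therefore roots of one quadratic. So $\by=c\by_B$ and $z=c\zeta$, with
$c,\zeta\ne0$ and $1\le s=|B|\le d/2$. Since
$\nabla K_0(\by_B)=3(1-2\theta)\by_B$, we have $s<d/2$, and \eqref{eq:sing}
becomes
\begin{equation}\label{eq:alpha}
\alpha_0(1-2\theta)+2\alpha_1\zeta=0,\qquad \alpha_1M_2+\alpha_2\zeta^2=0.
\end{equation}
These equations determine $M_2/(1-2\theta)^2$, which is strictly increasing in
$s$. Hence $s$, and then $\zeta$, is the same for all nonzero rows. Giving
each zero row an arbitrary block, we get $\bw_i=c_i\bv_{B_i}(\tau)$ with
$\tau\ne0$.

It remains to prove the equivalence for matrices of this form. The map $X$ is
an $S_d$-equivariant isomorphism taking $\bv_B$ to $\one_B$. So $T_W$ is
invariant exactly when $(B_i,c_i^3)$ is a weighted $3$-design. In that case
$T_W=\mu\Phi(\tau)$ by \eqref{eq:avg}, and $\mu\ne0$ by hypothesis. The vector
$\nabla R(\bv_B)$ is fixed by all permutations preserving $B$, so it lies in
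the span of $\bv_B$ and $\bn$. By Euler's identity it vanishes if and only if
$R(\bv_B)=dR(\bv_B)[\bn]=0$. By \eqref{eq:avg}, these two numbers are nonzero
multiples of
\[
\ip{\Te-T_W,\Phi(\tau)}_\gamma\quad\text{and}\quad
\ip{\Te-T_W,\Phi'(\tau)}_\gamma,
\]
and hence of $\partial_\mu\varphi$ and $\partial_\tau\varphi$. \qed

\subsection{Proof of Proposition~\ref{prop:low}}
We have $0<\sigma<1$, since
\[
1-\sigma=\frac{d^2(s-1)(d-s-1)}{s(d-s)(d-2)^2}.
\]
In particular $\varphi$ has no zero. For $\mu=1$ the function $E$ increases
without bound in $\tau$ and is negative at $\tau=1$. At its root,
$(d-1)(\nu-1)=1-\omega\in(0,1-\sigma)$, so
$d\cdot\varphi\le(1-\sigma)^2(d+2)/(d-1)$. On the sublevel set defined by this
inequality,
\begin{equation}\label{eq:box}
(\mu-1)^2\le\frac{d+2}{(d-1)^2(d-2)},\qquad
(\nu-1)^2\le\frac{d+2}{3(d-1)^2}.
\end{equation}
As $d\ge5$, both bounds are at most $7/48$. The set is therefore compact, with
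$\mu,\tau>0$ on it, and the minimum is attained. Put
$\Delta=|\mu-1|+|\nu-1|$. Since $\omega=\sigma\nu^3/\mu^2$, on this set
$|\omega-\sigma|\le C\Delta$ for an absolute constant $C$, and
\[
d\cdot\varphi\ge d\Delta^2+(1-\sigma)^2-2C\Delta\ge(1-\sigma)^2-C^2/d.
\]
This gives the asymptotic formula. \qed

\subsection{Proof of Proposition~\ref{prop:hess}}
For $j=1,2$ let $r_j=\sqrt d\,\ip{\Te-T_W,K_j}_\gamma$, that is,
\[
r_1=3(d-1)(1-\nu)-\gamma(d-1)E,\qquad r_2=1-\omega-\gamma E.
\]
The tensor $\Te-T_W$ is $\gamma$-orthogonal to $\Phi'(\tau)$ and to
$\Phi(\tau)$. This gives $r_1=-3\sigma\tau^2r_2$ and
$dD(1-\mu)=2\sigma\tau^3r_2$. Moreover
\[
d\cdot\varphi=d\ip{\Te-T_W,\Te}_\gamma=dD(1-\mu)+r_1+r_2
=r_2\bigl(1-\sigma(3\tau^2-2\tau^3)\bigr).
\]
Since $3\tau^2-2\tau^3\le1$ for $\tau>0$, Proposition~\ref{prop:low} yields
\begin{equation}\label{eq:mu}
1-\mu=\frac{2\sigma\tau^3r_2}{(d-1)(d-2)},\qquad
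0<r_2\le(1-\sigma)\frac{d+2}{d-1}.
\end{equation}
Thus $0<\mu<1$ and $\delta>0$. We record also that $\tau>1$. Indeed $r_1<0$,
so $\nu\le1$ would force $\gamma E>0$, then $\omega>1$, and then $r_2<0$.

Consider the invariant cubic
\begin{equation}\label{eq:psi}
\Psi=2\sum_aX_a^3-3p\sum_aX_a^2+sp^3
=2K_0-3(1-2\theta)p\|\by\|^2+M_3p^3.
\end{equation}
Its gradient vanishes at $X=\one_B$. By \eqref{eq:alpha}, an invariant cubic
singular at $\bv_B$ is determined by its coefficient of $K_0$. Hence
$R=\frac12(1-\mu)\Psi$. By Euler's identity $\bv_B$ is in the kernel of
$d^2\Psi(\bv_B)$, so we may replace $\bu_B$ by $\bu_B-\pi_B\bv_B$, on which
$p$ vanishes. Expanding the first expression for $\Psi$ then gives
\[
d^2\Psi(\bv_B)[\bu_B,\bu_B]
=6\sum_{a\in B}(u_{Ba}-\pi_B)^2-6\sum_{a\notin B}u_{Ba}^2.
\]
By \eqref{eq:deriv}, the second derivative along $W+tcU$ is
$2c^6\|F\|_\gamma^2-6c^3(1-\mu)\Omega$. \qed

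\subsection{Proof of Lemma~\ref{lem:test}}
The second factor of $Y_a$ vanishes at $\bv_B$ and has derivative
$2s(\pi_B-\bar u_B)$. With $u=(u_{Ba})_a$, the two terms of $Z_f$ have
derivatives
\[
\pi_B\one_B^\top f\one_B+2u^\top f\one_B\quad\text{and}\quad
-4\sum_{a\in B}u_{Ba}(f\one_B)_a-2u^\top f\one_B.
\]
At $\bv_{B'}$ the three factors of $P_{B,a}$ take the following values:
\begin{center}
\begin{tabular}{|c||c|c|c|c|}\hline
$|B\cap B'|$&$0$&$1$&$2$&$s$\\\hline\hline
$a\in B'$&&$(1,-1,-1)$&$(1,0,0)$&$(1,s-2,s-2)$\\\hline
$a\notin B'$&$(0,0,-2)$&$(0,1,-1)$&$(0,2,0)$&\\\hline
\end{tabular}
\end{center}
Where two factors vanish the gradient is zero. The product rule in the other
three cases gives \eqref{eq:flag}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Design points have positive loss, and $k\ge d$ in (a) and (b), so they are not
global minima. Since $\|F\|_\gamma\ge\|F\|$, for these two parts we must show
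that $\|F\|^2-\delta\Omega$ is positive definite in $U$.

\subsubsection{The Witt design}
Here
\[
\theta=\tfrac3{11},\quad M_2=\tfrac{48}{11},\quad M_3=\tfrac{240}{121},\quad
D=\tfrac{210}{11},\quad c^3=\tfrac\mu8,\quad\Lambda=88\tau^{-2}\le88.
\]
By \eqref{eq:box}, $\mu>0.947$ and $\nu<1.135$, so $1<\tau<1.2$. By
\eqref{eq:mu}, $r_2\le121/112$ and $1-\mu=\tau^3r_2/3840<0.001$. Therefore
\begin{equation}\label{eq:deltaW}
\delta=\frac{\tau^3r_2}{160\mu}\le\frac{\tau^3}{147}.
\end{equation}

Let $\psi_B=\pi_B-\bar u_B$. Let $\xi^0$ consist of the entries $u_{Ba}$ with
$a\in B$, and $\eta^0$ of those with $a\notin B$, each centered to have mean
zero for every $B$. As $\sum_{a\notin B}u_{Ba}=6\psi_B$,
\begin{equation}\label{eq:omegaW}
\Omega=\|\xi^0\|^2+\tfrac{15}4\|\psi\|^2-\|\eta^0\|^2.
\end{equation}
Split $\psi=\psi_0+\psi_1+\psi_2$ orthogonally, with $\psi_0$ constant,
$\psi_1\in N(\one^\perp)$ and $\psi_2\in\ker N^\top$. We bound each of the
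four pieces by one test cubic, using \eqref{eq:norm} and Cauchy--Schwarz.
Write $L_B=\sum_{a\in B}y_a$, so that $X_B=L_B+\frac{18}{11}p$, and
$j=|B\cap B'|$.

\smallskip\noindent\emph{The piece $\xi^0$.}
Let $P=\sum\xi^0_{Ba}P_{B,a}$, summed over flags. There are no tangent blocks,
so \eqref{eq:flag} gives $\ip{F,P}=8\|\xi^0\|^2$. Expanding,
\begin{multline*}
P_{B,a}=y_aL_B(L_B-2y_a)+\frac p{11}\bigl(3L_B^2+y_a(2L_B+8y_a)\bigr)\\
+\frac{24p^2}{121}(L_B-y_a)-\frac{144p^3}{1331}.
\end{multline*}
Terms independent of $a$ drop out of $P$. Fix $a$ and consider the $21$ blocks
through it. The tensors $\one_B\otimes(\one_B-2\be_a)$ have Gram matrix
$(j^2)$, with row sums $116$. The vectors $2\cdot\one_B+8\be_a$ have Gram
matrix $(4j+96)$, with row sums $2200$. Representing the factor $y_a$ by
$\be_a$ makes the contributions of different points orthogonal. Hence
\[
\frac{\|P\|^2}{\|\xi^0\|^2}\le116+\frac\Lambda3\cdot\frac{2200}{121}
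+\frac{\Lambda^2}3\cdot21\Bigl(\frac{24}{121}\Bigr)^2\le650+2133\tau^{-4},
\]
and so $\|\xi^0\|^2\le(10.2+33.4\tau^{-4})\|F\|^2$.

\smallskip\noindent\emph{The piece $\psi_0$.}
Since $Y_a=(y_a+\theta p)(M_2p^2-\|\by\|^2)$, \eqref{eq:psi} gives
\[
P\coloneqq\tfrac1{12}\sum_aY_a-\tfrac{11}{10}\Psi=p\|\by\|^2-\tfrac{11}5K_0.
\]
Then $\ip{F,P}=6\sum_B\psi_B$ and $\|P\|^2\le616+92.4$. So
$\|\psi_0\|^2=(\sum_B\psi_B)^2/77\le0.26\|F\|^2$.

\smallskip\noindent\emph{The piece $\psi_1$.}
Write $\psi_1=Nh$ with $h\perp\one$, so that $\|\psi_1\|=4\|h\|$. Take
\[
P=\sum_ah_aY_a=\ip{h,\by}(M_2p^2-\|\by\|^2).
\]
Then $\ip{F,P}=12\|\psi_1\|^2$ and
$\|P\|^2\le(21+49152\tau^{-4})\|h\|^2$. So
$\|\psi_1\|^2\le(0.01+\frac{64}3\tau^{-4})\|F\|^2$.

\smallskip\noindent\emph{The piece $\psi_2$.}
Let $b=\psi_2$ and $f=\sum_Bb_B\one_B\one_B^\top$. From $N^\top b=0$ and
Fact~\ref{fact:witt} we get $f\one=0$, and $(f\one_B)_a=4b_B$ for $a\in B$.
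Thus $\one_B^\top f\one_B=24b_B$ and $\|f\|^2=24\|b\|^2$. Take
\[
P=\sum_Bb_BX_B^3+2p\,X^\top fX-10\sum_aX_a^2(fX)_a.
\]
Let $u=(u_{Ba})_a$ and note that $j^2=2j+24\,[B=B']$. The three terms
contribute
\[
432b_B\bar u_B+6u^\top f\one_B,\quad 48b_B\pi_B+4u^\top f\one_B,\quad
-480b_B\bar u_B-10u^\top f\one_B
\]
to $\partial_BP$. Hence $\ip{F,P}=48\ip{b,\psi}=48\|b\|^2$. On the other hand,
\[
P=\sum_Bb_BL_B^3-10\sum_ay_a^2(f\by)_a+\tfrac{16}{11}p\,\by^\top f\by.
\]
Since $j^3=4j+192\,[B=B']$, we have
$\|\sum_Bb_B\one_B^{\otimes3}\|^2=192\|b\|^2$. Therefore
\[
\frac{\|P\|^2}{\|b\|^2}\le\bigl(\sqrt{192}+10\sqrt{24}\bigr)^2
+\frac{88}3\Bigl(\frac{16}{11}\Bigr)^2\cdot24<5460,
\]
and $\|\psi_2\|^2\le2.4\|F\|^2$.

\smallskip
Inserting the four bounds in \eqref{eq:omegaW} gives
$\Omega\le(21+114\tau^{-4})\|F\|^2-\|\eta^0\|^2$. The convex function
$21\tau^3+114/\tau$ is at most $135$ at both ends of $[1,1.2]$. So by
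\eqref{eq:deltaW},
\[
\|F\|^2-\delta\Omega\ge\tfrac{12}{147}\|F\|^2+\delta\|\eta^0\|^2.
\]
If the right side vanishes, then $\eta^0$, $\xi^0$ and $\psi$ vanish, which
means that $\bu_B=\pi_B\bv_B$. Then \eqref{eq:flag} reads $0=48\pi_B$, so
$U=0$. This proves (a).

\subsubsection{Inversive planes of even order}
Let $q$ be a large power of $2$, and let $C$ denote absolute constants. We
have $\sigma=q^{-1}+O(q^{-2})$, which together with Proposition~\ref{prop:low}
gives the value of the loss. By \eqref{eq:box}, $\mu,\tau\to1$. The entries of
$\bv_B$ are thus bounded, while $\|\bv_B\|^2\ge M_2\sim q$. This gives the
bound on the correlations. Also $\theta\sim q^{-1}$, $M_3\sim q$,
$\Lambda\sim q^2$ and $c^3\sim q^{-2}$. By \eqref{eq:mu}, $1-\mu\le Cq^{-5}$,
so
\begin{equation}\label{eq:deltaM}
\delta\le Cq^{-3}.
\end{equation}
Let $\xi$ collect the entries $u_{Ba}$ with $a\in B$, and $\eta$ those with
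$a\notin B$.

\smallskip\noindent\emph{Step 1: a bound for arbitrary cubics.}
Let $\|P\|_X$ be the Frobenius norm of $P$ as a form in the variables $X_a$.
It is given by \eqref{eq:norm} with $\Lambda$ replaced by
$d/s^2\in[\frac12,1]$. Hence $|P^{(0)}|\le C\|P\|_X$, and $\|\Psi\|_X\le Cq$
by \eqref{eq:psi}. The cubic $\tilde P=P-P^{(0)}\Psi/M_3$ has no $p^3$ term,
so
\[
\|\tilde P\|\le2\Lambda\|\tilde P\|_X\le Cq^2\|P\|_X.
\]
Since $\Psi$ is singular at all rows, $\ip{F,\Psi}=0$. Therefore
\begin{equation}\label{eq:crude}
|\ip{F,P}|\le Cq^2\|P\|_X\|F\|.
\end{equation}

\smallskip\noindent\emph{Step 2: bounding $\xi$.}
Fix $a$. The $q^2+q$ tensors
$(\one_B-2\be_a)\otimes(\one_B-\frac2s\one)$ with $B\ni a$ have inner products
$j(j-4+4d/s^2)$, where $j=|B\cap B'|$. These are $O(q^2)$ on the diagonal and
$O(1)$ off it, so the Gram matrix has operator norm $O(q^2)$. It follows that
$\|\sum g_{Ba}P_{B,a}\|_X\le Cq\|g\|$ for every vector $g$ indexed by flags.
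By \eqref{eq:crude} and duality, the vector with entries $\ip{F,P_{B,a}}$ has
norm at most $Cq^3\|F\|$.

Now read \eqref{eq:flag} as an identity between vectors indexed by flags, and
use the counts following Fact~\ref{fact:inv}.
\begin{itemize}[leftmargin=*]
\item The map $\xi\mapsto((q-3)u_{Ba}+2s\bar u_B)$ is symmetric, with
eigenvalues at least $q-3$.
\item The sum of $u_{B'a}$ over blocks tangent at $a$ acts on $\xi$ by a
$0$--$1$ matrix with row and column sums $q-1$.
\item Each of the two terms in $\pi$ has norm at most $2(q-1)\sqrt s\|\pi\|$.
\item The two remaining sums, with coefficients $-1$ and $-2$, act on $\eta$
by $0$--$1$ matrices with row sums $q(q-1)$ and column sums $q+1$.
\end{itemize}
Hence
\[
(q-1)(q-4)\|\xi\|\le4(q-1)\sqrt s\|\pi\|+3q^{3/2}\|\eta\|+Cq^3\|F\|,
\]
and so
\begin{equation}\label{eq:xi}
\|\xi\|\le C\bigl(q^{-1/2}\|\pi\|+q^{-1/2}\|\eta\|+q\|F\|\bigr).
\end{equation}

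\smallskip\noindent\emph{Step 3: the role of parity.}
Let $f=\sum_B\pi_B\by_B\by_B^\top$. We claim that
\begin{equation}\label{eq:riesz}
\|f\|^2\ge(q^2-9q)\|\pi\|^2.
\end{equation}
In characteristic two $\beta$ is alternating. A nonzero binary quadratic form
has exactly one projective zero if and only if it is a square, that is, if and
only if its polar form vanishes. So for $x\ne x'$, the blocks $B_x$ and
$B_{x'}$ are tangent exactly when $\beta$ vanishes on $\{x,x'\}^\perp$. This
is equivalent to $\beta(x,x')=0$.

Let $H=NN^\top-J$, with entries $|B\cap B'|-1$. Let $\Pi$ be the matrix
indexed by all projective points, with entry $1$ where $\beta(x,x')=0$ and $0$
elsewhere. By the above, $H\circ H-q^2I$ is a principal submatrix of $J-\Pi$.
A plane has $q^2+q+1$ points and two planes share $q+1$, so
$\Pi^2=q^2I+(q+1)J$. The eigenvalues of $J-\Pi$ thus lie in $\{q^3,\pm q\}$,
and $H\circ H\succeq(q^2-q)I$. From $N^\top N=(q^2-1)I+(q+1)J$, the
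eigenvalues of $H$ are $2q^2$, $q^2-1$ and $0$. The Gram matrix of the $\by_B$
is $H-(2q/d)J$. That of the $\by_B\by_B^\top$ is therefore
\[
H\circ H-\frac{4q}dH+\frac{4q^2}{d^2}J\succeq(q^2-9q)I,
\]
which proves \eqref{eq:riesz}.

\smallskip\noindent\emph{Step 4: bounding $\pi$.}
Let $A$ be the $d\times d$ matrix whose row $a$ is
$\sum_{B\ni a}u_{Ba}\one_B$. As $f\one=0$, Lemma~\ref{lem:test} gives
$\ip{F,Z_f}=\|f\|^2-4\ip{f,A}$, and
\[
Z_f=(1-4\theta)p\,\by^\top f\by-2\sum_ay_a^2(f\by)_a.
\]
By \eqref{eq:norm}, $\|Z_f\|\le Cq\|f\|$. Hence $\|f\|\le4\|A\|+Cq\|F\|$.

The Gram matrix of the vectors $\one_B$ with $B\ni a$ equals $qI+2J$ minus a
block-diagonal matrix with one all-ones block for each parallel class. It is
therefore at most $qI+2J$, and
\[
\|A\|^2\le q\|\xi\|^2+2\|h\|^2,\qquad h_a=\sum_{B\ni a}u_{Ba}.
\]
For $P=\sum_ah_aX_a^3$ we have $\ip{F,P}=3\|h\|^2$. Expanding
$X_a=y_a+\theta p$ and using $\Lambda\theta^2\le C$ in \eqref{eq:norm} gives
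$\|P\|\le C(\|h\|+|\sum_ah_a|)\le Cq\|h\|$. So $\|h\|\le Cq\|F\|$. Together
with \eqref{eq:riesz}, these bounds give
\begin{equation}\label{eq:pi}
\|\pi\|\le C\bigl(q^{-1/2}\|\xi\|+\|F\|\bigr).
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.}
For large $q$, \eqref{eq:xi} and \eqref{eq:pi} imply
\begin{equation}\label{eq:final}
\|\xi\|+\sqrt s\|\pi\|\le C\bigl(q^{-1/2}\|\eta\|+q\|F\|\bigr).
\end{equation}
Since $\Omega\le(\|\xi\|+\sqrt s\|\pi\|)^2-\|\eta\|^2$, \eqref{eq:deltaM}
yields
\[
\|F\|^2-\delta\Omega\ge(1-C/q)\bigl(\|F\|^2+\delta\|\eta\|^2\bigr).
\]
If $F=0$ and $\eta=0$, then $\xi=0$ by \eqref{eq:final}, so $U=0$. This proves
(b).

\subsubsection{Saddles}\label{sec:saddle}
Suppose that $\sum_B\epsilon_B\one_B\one_B^\top=0$ with $\epsilon\ne0$.
Applying $X^{-1}$, this is equivalent to
$\sum_B\epsilon_B\bv_B\bv_B^\top=0$. Take $\bu_B=\epsilon_B\bu$, where
$X(\bu)=\one$. Then $F=0$ and
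\[
\Omega=\frac{(d-s)(d-2s)}{s}\|\epsilon\|^2>0.
\]
By Proposition~\ref{prop:hess} the Hessian has a negative eigenvalue.

The diagonal of $\sum_B\epsilon_B\one_B\one_B^\top$ is determined by its
off-diagonal row sums, so only $\binom d2$ conditions are imposed on
$\epsilon$. For the complete design $\binom ds>\binom d2$, and $\epsilon$
exists.

For $\cM_q$ with $q$ odd, let $\epsilon_{B_x}=\pm1$ according as $Q(x)$ is a
square or not. The blocks through two points $a\ne b$ correspond to the
projective points of $\{a,b\}^\perp$. Since $a,b$ span a hyperbolic plane and
$Q$ is elliptic, $Q$ is anisotropic on this complement. It is therefore the
norm form of $\mathbb{F}_{q^2}$ there, and takes all nonzero values equally
often. Hence $\sum_{B\ni a,b}\epsilon_B=0$. This proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:sum}}
(b) Let the summands be $V_\alpha$, with Gram matrices $G_\alpha$. The matrix
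$G$ is block diagonal, so the gradient vanishes by \eqref{eq:frob} and the
loss is as stated. Split the rows of $U$ belonging to $V_\alpha$ into the part
$U_\alpha$ in the columns of $V_\alpha$ and the remaining part $U_\alpha'$. By
\eqref{eq:frob},
\begin{equation}\label{eq:split}
\cL_F''=\sum_\alpha\Bigl(\nabla^2\cL_F(V_\alpha)[U_\alpha,U_\alpha]
+6\tr\bigl(U_\alpha'^\top(G_\alpha\circ G_\alpha)U_\alpha'\bigr)\Bigr).
\end{equation}
Independence of the $\bw_i\bw_i^\top$ means that
$G_\alpha\circ G_\alpha\succ0$. So the form \eqref{eq:split} and the matrix
$G\circ G$ are both positive definite.

(a) For design points, see Section~\ref{sec:saddle}. The matrix $I_1$ is a
regular minimum of $(w^3-1)^2$, and (b) gives $I_n$.

(c) Let $W_0=V^{\oplus j}\oplus I_n$. Constants below depend only on $V$ and
$\gamma$. By \eqref{eq:split}, the Hessian of $\cL_F$ at $W_0$ is bounded
below uniformly in $j$ and $n$, and $\|W_0\|_{\mathrm{op}}$ is bounded. By the
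remark after \eqref{eq:frob}, there are constants $\kappa,\rho>0$ such that
$\nabla^2\cL_F\succeq\kappa I$ on the closed Frobenius ball $\mathcal B$ of
radius $\rho$ about $W_0$.

Write $\cL_\gamma=\cL_F+\gamma\|r\|^2$, with
$r(W)=\sum_i\|\bw_i\|^2\bw_i-\one$. The vector $r(W_0)$ has norm $O(\sqrt j)$
and vanishes on the columns of $I_n$. Put $\mathbf b=-r(W_0)/n$ and replace
each row $\be_a$ of the identity block by
\[
(1+\|\mathbf b\|^2)^{-1/3}(\be_a+\mathbf b).
\]
Each replacement adds exactly $\mathbf b$ to $r$. The resulting matrix $W_1$
has $r(W_1)=0$ and $\|W_1-W_0\|=O(\sqrt{j/n})$. For small $j/n$ it lies in
$\mathcal B$, and $\cL_\gamma(W_1)\le\cL_F(W_0)+O(j/n)$.

A minimizer $W$ of $\cL_\gamma$ on $\mathcal B$ therefore satisfies
\[
\tfrac\kappa2\|W-W_0\|^2+\gamma\|r(W)\|^2
\le\cL_\gamma(W)-\cL_F(W_0)=O(j/n).
\]
For small $j/n$ it is an interior point. Along $W+tU$ we have
$\|r''\|\le6\max_i\|\bw_i\|\,\|U\|^2$, so
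\[
(\|r\|^2)''\ge2\ip{r,r''}\ge-O\bigl(\sqrt{j/n}\bigr)\|U\|^2.
\]
Hence $\nabla^2\cL_\gamma(W)\succ0$ for small $j/n$. \qed

\subsection{Proofs of Corollaries~\ref{cor:square} and~\ref{cor:over}}
All design points below are taken for $\gamma=0$. Let $V\in M(77,77)$ be the
Witt point with $55$ zero columns appended. It is a regular minimum with loss
$55+\ell$. Corollary~\ref{cor:square}(a) and (b) follow from
Proposition~\ref{prop:sum}(b) and (c), applied to
$V^{\oplus j}\oplus I_{d-77j}$.

For $m\ge m_0$ let $V_m$ be a design point of $\cM_{2^m}$. It has
$k_m=8^m+2^m$ rows and $d_m=4^m+1$ columns. For
Corollary~\ref{cor:square}(c), let $m\to\infty$ with $k_m=o(d)$. Take
$\max(1,\lfloor xd/k_m\rfloor)$ copies of $V_m$, each made square by zero
columns, and complete with an identity block. Each copy has loss
$k_m-d_m+o(1)\sim k_m$, so the total is $xd+o(d)$.

For Corollary~\ref{cor:over}(a), note that $k_{m+1}\le8k_m$. The greedy
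algorithm therefore writes $k=77+n+\sum_{m\ge m_0}a_mk_m$ with $0\le a_m\le7$
and $0\le n<k_{m_0}$. The direct sum of the Witt point, $I_n$ and $a_m$ copies
of each $V_m$ has $k$ rows and $O(k^{2/3})$ columns. For small $c_2$ it can be
padded with zero columns to lie in $M(k,d)$. Its loss is positive and
$k\ge d$, so the minimum is spurious.

For Corollary~\ref{cor:over}(b), take the least $i\ge m_0$ with
$6\cL_F(V_i)<\varepsilon$. Then $k_i-d_i=O(\varepsilon^{-3/2})$. Apply
Proposition~\ref{prop:sum}(b) and (c) to $V_i\oplus I_{d-d_i}$. \qed

\end{document}
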